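# Sharp quadratic mean bounds for the stochastic gradient algorithm without barrier, when bounded observations have slowly decaying covariance

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. — Nous étudions l'algorithme du gradient stochastique sans barrière, pour des observations stationnaires et bornées de matrice de corrélation inversible. Avec des pas en $1/j$, une covariance en $o(1/\log n)$ assure la convergence en moyenne quadratique. Cette condition est optimale dès que le vecteur observé a une densité en dimension au moins trois et que le message n'en est pas une fonction linéaire. Nous étudions aussi les pas plus lents et la dimension deux.

ABSTRACT. — We consider the stochastic gradient (LMS) algorithm without barrier, with steps of order $j^{-\gamma}$. The observations are stationary and bounded, their correlation matrix is invertible, and their second order products have covariance $O(\varepsilon_n)$ at lag $n$. For $\gamma=1$, quadratic mean convergence holds if $\varepsilon_n\log n\to0$. If $\varepsilon_n=n^{-\beta}$ with $0<\beta<1$, and the gain is large enough, the mean square error is $O(t^{-\beta}\log t)$. Both statements are sharp for every fixed law under which the observation vector has a density in dimension at least three and the message is not a linear function of it. For $0<\gamma<1$ and $0<\beta<1$, the error is $O(t^{1-\gamma-\beta(1+\gamma)/2})$, and a two-dimensional example attains this order. Finally, let $\gamma=1$ and let the vector be planar, with modulus and angular density bounded above and away from zero. Then ergodicity alone gives quadratic mean convergence exactly when the message is an odd, degree-one homogeneous function of the vector, of Sobolev class $H^1$ in the angle.

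## I. INTRODUCTION

This paper determines how much memory in the observations is compatible with the quadratic mean (q. m.) convergence of the algorithm

$$h_{j+1}=h_j+\mu_j(a_j-h_j^TX_j)X_j,\qquad a_j\in\mathbb R,\quad X_j,h_j\in\mathbb R^N, \tag{1}$$

to the optimum vector $h_*$ defined by

$$Rh_*=E(a_jX_j),\qquad R=E(X_jX_j^T). \tag{2}$$

The vector $h_1$ is deterministic, no barrier confines $h_j$, and

$$\mu_j=\frac{d_1}{(j+d_2)^\gamma},\qquad d_1>0,\quad d_2\ge0,\quad 0<\gamma\le1. \tag{3}$$

For $\gamma=1$, Eweda and Macchi [1] proved q. m. and almost-sure (a. s.) convergence when the observations have finite memory and enough moments. Under decaying covariance they had only a. s. convergence [2], as had Farden [3]. They expected their q. m. analysis to extend to more general ergodic models. The a. s. theory went that way: for $\gamma=1$ and bounded observations, ergodicity suffices (Györfi [4], Walk and Zsidó [5]).

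It is natural to ask whether q. m. convergence also follows from ergodicity once the observations are bounded and, if not, what the memory costs. We show that it does not follow, and we find the cost.

Later work supplies upper bounds of several kinds. Kouritzin [6] obtained rates in $r$-th mean, and Kouritzin and Sadeghi [7] obtained a. s. rates under long-range dependence. Chandak, Yadav, Özgür and Bambos [8] proved a mean square error $O(t^{-\beta})$ for steps of order $1/j$ and covariance $O(n^{-\beta})$. Their noise is added to a deterministic, strongly monotone field, and Theorem 1 shows that their rate does not carry over to (1).

The examples of infinite or exploding moments known to us use a constant step, together with coefficients of the wrong sign [9] or unbounded regressors [10]. Neither feature is present here. After finitely many steps, every matrix $I-\mu_jX_jX_j^T$ has norm at most one.

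The obstruction is instead the parameter drift described for deterministic, poorly exciting inputs by Sethares, Lawrence, Johnson and Bitmead [11]. We bound the drift that a stationary input can produce, and we construct stationary inputs that attain the bounds. The upper bound for $\gamma=1$ uses standard tools. To our knowledge, the lower bounds, the exponent in Theorem 2 and the criterion in Theorem 3 are new.

## II. THEOREMS

Let $Z_j=(a_j,X_j)$ and $v_j=h_j-h_*$. We assume throughout:

**(A.1)** The sequence $(Z_j)_{j\in\mathbb Z}$ is strictly stationary, with marginal law $\Pi$. For some $A\ge1$, $|a_j|\le A$ and $|X_j|\le A$. The least eigenvalue $\lambda$ of $R$ is positive.

Given a positive sequence $\varepsilon_n$ decreasing to zero, the decaying covariance model is:

**(A.2)** For every entry $f(Z_j)$ of $X_jX_j^T$ or of $a_jX_j$, $\ \mathrm{Cov}(f(Z_0),f(Z_n))=O(\varepsilon_n)$.

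Let $\chi(n)$ be the total variation distance between the joint law of $(Z_j)_{j\le0}$ and $(Z_j)_{j\ge n}$ and the product of their laws. The sequence is *absolutely regular* if $\chi(n)\to0$, and it is then ergodic. The bound $\chi(n)\le\varepsilon_n$ implies (A.2).

The first lower bound applies to every law satisfying:

**(A.3)** $X_j$ has a Lebesgue density. Moreover, either $N\ge3$ and $a_j$ is not a. s. equal to $h_*^TX_j$, or $N=2$ and $a_j$ is not a. s. a function of $X_j$.

**THEOREM 1.** — *Let $\gamma=1$.*

*(a) If (A.2) holds and $\varepsilon_n\log n\to0$, then $E|v_t|^2\to0$. If (A.2) holds with $\varepsilon_n=n^{-\beta}$ and $0<\beta<\min(1,2d_1\lambda)$, then*
$$E|v_t|^2=O(t^{-\beta}\log t).$$

*(b) Let $\Pi$ satisfy (A.3). For every $(\varepsilon_n)$ there is a stationary sequence with marginal $\Pi$ and $\chi(n)\le\varepsilon_n$ such that, for some $c>0$ and all large $t$,*
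$$E|v_t|^2\ge c\,(\varepsilon_{4t}-\varepsilon_{t^2})\log t. \tag{4}$$

Thus $t^{-\beta}\log t$ is the exact worst-case order for each such law. Taking $\varepsilon_n=(\log(n+1))^{-1/2}$ gives bounded observations for which $h_t\to h_*$ a. s. while $E|v_t|^2\to\infty$.

**COROLLARY.** — *Let $\gamma=1$. If $\Pi$ satisfies (A.3), then q. m. convergence holds for all sequences with marginal $\Pi$ satisfying (A.2) if and only if $\varepsilon_n\log n\to0$. If $N\ge3$ and $X_j$ has a density, then it holds for all ergodic sequences with marginal $\Pi$ if and only if $a_j=h_*^TX_j$ a. s.*

For slower steps the loss is a power of $t$.

**THEOREM 2.** — *Let $0<\gamma<1$ and $0<\beta<1$, and put*
$$\alpha=1-\gamma-\frac{\beta(1+\gamma)}2 .$$

*(a) If (A.2) holds with $\varepsilon_n=n^{-\beta}$, then $E|v_t|^2=O(t^\alpha)$.*

*(b) Let $N=2$, and let $\Pi$ make $X_j$ uniform on the unit circle and $a_j$ an independent fair sign. There is an absolutely regular sequence with marginal $\Pi$, satisfying (A.2) with $\varepsilon_n=n^{-\beta}$, such that $E|v_t|^2\ge ct^\alpha$ for some $c>0$ and all large $t$.*

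In this range of parameters, the model therefore guarantees q. m. convergence exactly when $\beta>2(1-\gamma)/(1+\gamma)$. For instance, $\gamma=2/3$ satisfies the Robbins–Monro conditions, yet the error can grow polynomially whenever $\beta<2/5$.

The restriction $N\ge3$ in the corollary is necessary. In the plane, ergodicity suffices for certain non-linear relations between $a_j$ and $X_j$.

**THEOREM 3.** — *Let $\gamma=1$, $N=2$ and $|X_j|\ge1/A$. Suppose that the polar angle $\theta_j$ of $X_j$ has a density bounded above and away from zero on the circle. Then $E|v_t|^2\to0$ for every ergodic sequence with marginal $\Pi$ if and only if*
$$a_j=|X_j|\,\phi(\theta_j)\quad\text{a. s.},\qquad \phi(\theta+\pi)=-\phi(\theta), \tag{5}$$
*for an absolutely continuous $\phi$ with $\phi'\in L^2(0,2\pi)$. Otherwise $\limsup E|v_t|^2=\infty$ for some absolutely regular sequence with marginal $\Pi$.*

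For example, $\phi(\theta)=\mathrm{sgn}(\sin\theta)|\sin\theta|^s$ qualifies exactly when $s>1/2$.

## III. PRACTICAL APPLICATIONS

We return, with $\gamma=1$, to bounded versions of the two applications in [1].

*Equalization of a fading channel.* Let $a_k$ be independent fair signs. Let $\sigma_k$ be a stationary gain, independent of them and uniform on $(0,1)$. Put $x_k=\sigma_ka_k$ and $X_k=(x_k,\dots,x_{k-N+1})^T$. If the gain is frozen at a random value $\sigma$, then $h_t\to(1/\sigma,0,\dots,0)^T$ a. s. by Step 2 below. Fatou's lemma gives $E|h_t|^2\to\infty$. Splicing such frozen gains, as in the remark after Lemma 3, produces an absolutely regular gain with $\limsup E|h_t|^2=\infty$. The equalizer then converges a. s. but not in q. m.

*Echo cancellation with digital data.* Suppose that $X_j$ takes finitely many values. Once $\mu_jA^2\le1$, the vector $h_{j+1}$ is a convex combination of $h_j$ and its projections on the hyperplanes $X_j^Th=\pm A$ (or equals $h_j$, if $X_j=0$). Every sequence of successive projections on a finite family of hyperplanes in $\mathbb R^N$ is bounded [12], [13]. The bound is uniform over the order of the projections. Otherwise, since projections are non-expansive, one could concatenate finite sequences into an unbounded one.

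Projections being affine, it follows that $h_t$ stays in a fixed ball. Ergodicity then gives q. m. convergence, and the factor $\log t$ disappears from the proof of Theorem 1(a). So the density assumption in (A.3) cannot simply be dropped.

## IV. PROOF OF THE THEOREMS

### IV.1. Notations

Positive constants $c,C$ may change from line to line and never depend on time. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the norm of $L^2(P)$. Fix $k_0$ with $\mu_{k_0}A^2\le1/2$. Put

$$e_k=a_k-h_*^TX_k,\qquad y_k=\binom{v_k}{1},\qquad B_k=\big(R-X_kX_k^T,\ \ e_kX_k\big).$$

The $N\times(N+1)$ matrix $B_k$ is bounded and centered, and (1) becomes

$$v_{k+1}=v_k+\mu_k(e_k-X_k^Tv_k)X_k=(I-\mu_kR)v_k+\mu_kB_ky_k. \tag{6}$$

Under (A.2),

$$E\|B_1+\dots+B_n\|^2\le Cn^2\bar\varepsilon_n,\qquad \bar\varepsilon_n=\frac1n\Big(1+\sum_{m=1}^{n-1}\varepsilon_m\Big). \tag{7}$$

In the plane, $u(\theta)=(\cos\theta,\sin\theta)^T$ and $w(\theta)=(\sin\theta,-\cos\theta)^T$, so that $w'=u$.

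We use the maximal ergodic inequality: if $\xi_i\ge0$ is stationary, then
$$P\Big(\sup_n n^{-1}\sum_{i=1}^n\xi_i>x\Big)\le E\xi_1/x.$$

### IV.2. Basic idea of the proof

Whatever the order of the observations, $|v_t|^2$ grows at most like $\sum_{j<t}\mu_j$. This growth actually occurs if one direction is excited only weakly, by observations that do not fit the linear model.

For $\gamma=1$, the weak direction can be held fixed from time 1 to time $t$. Assumption (A.2) allows this with probability about $\varepsilon_t$, which gives an error $\varepsilon_t\log t$.

For $\gamma<1$, it is more economical to let the weak direction turn slowly, with period $n\approx t^{(1+\gamma)/2}$. The drift is as large as before, but the covariance sees a memory of only $n$ steps. This gives $t^{1-\gamma}n^{-\beta}=t^\alpha$. Slow rotation is also a familiar worst case for persistently excited deterministic gradient flows; see [14].

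Steps 1 to 3 prove the upper bounds. Step 4 inserts prescribed episodes into a stationary sequence without changing its marginal law. Steps 5 and 6 prove the lower bounds, and Step 7 treats Theorem 3.

### IV.3. Proof of the theorems

**Step 1** (LEMMA 1). — *For $k\ge k_0$,*
$$|v_{k+1}|^2\le|v_k|^2+\mu_k\big[e_k^2-(X_k^Tv_k)^2\big]. \tag{8}$$
*Consequently, for all observations obeying the bounds in (A.1),*
$$|v_t|^2\le C\Big(1+\sum_{j<t}\mu_j\Big). \tag{9}$$
*If the matrices $D_k$ satisfy $D_{k+1}-D_k=B_k$, then $\tilde v_k=v_k-\mu_kD_ky_k$ satisfies, for $k\ge k_0$,*
$$|\tilde v_{k+1}|\le(1-\lambda\mu_k)|\tilde v_k|+C\mu_k^2(1+\|D_k\|)\,|y_k|. \tag{10}$$

Inequality (8) is the energy inequality behind the $H^\infty$ theory of the algorithm [15]. To obtain it, square the first form of (6) and use $\mu_k|X_k|^2\le1$. Inequality (10) is the usual summation by parts. From the second form of (6),

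$$\tilde v_{k+1}=(I-\mu_kR)\tilde v_k-\mu_k^2RD_ky_k+D_{k+1}(\mu_ky_k-\mu_{k+1}y_{k+1}).$$

It remains to note that $\mu_k-\mu_{k+1}\le C\mu_k^2$ and $|y_{k+1}-y_k|\le C\mu_k|y_k|$.

**Step 2.** — *Proof of Theorem 1(a).* Take $D_k=B_1+\dots+B_{k-1}$ and put $b_k=(\bar\varepsilon_k\log(k+1))^{1/2}$. By (7), (9) and (10),

$$\|v_k-\tilde v_k\|_2\le Cb_k,\qquad \|\tilde v_{k+1}\|_2\le(1-\lambda\mu_k)\|\tilde v_k\|_2+C\mu_kb_k.$$

With $\kappa=d_1\lambda$, iteration gives

$$\|v_t\|_2\le C\Big(t^{-\kappa}+b_t+t^{-\kappa}\sum_{k<t}k^{\kappa-1}b_k\Big). \tag{11}$$

If $\varepsilon_n\log n\to0$, then $b_k\to0$ and the right side tends to zero. If $\varepsilon_n=n^{-\beta}$ with $\beta<\min(1,2\kappa)$, the right side is $O(t^{-\beta/2}\sqrt{\log t})$.

The known a. s. convergence for ergodic sequences also follows from (10). The ergodic theorem gives $\mu_k(1+\|D_k\|)\to0$ a. s. Hence eventually $|y_k|\le2(1+|\tilde v_k|)$ and
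$$|\tilde v_{k+1}|\le(1-\lambda\mu_k/2)|\tilde v_k|+o(\mu_k).$$
Thus $\tilde v_k\to0$ and $v_k\to0$ a. s.

**Step 3.** — *Proof of Theorem 2(a).* The main estimate is the following lemma, proved in Appendix I.

LEMMA 2. — *Under the assumptions of Theorem 2(a), there are constants $C_0,C$ such that, for all large $t$ and all $r\ge C_0$,*
$$P(|v_t|>r)\le C(\mu_t/r)^\beta .$$

By (9), $|v_t|^2\le Ct\mu_t$. Integrating the tail up to this bound yields

$$E\big(|v_t|^2;\ |v_t|>C_0\big)\le C\mu_t^\beta(t\mu_t)^{1-\beta/2}\le Ct^\alpha. \tag{12}$$

Now fix $t$ and take $D_k=-(B_k+\dots+B_{t-1})$, so that $\tilde v_t=v_t$. Iterate (10) from $s=\lceil t/2\rceil$, using $\mu_t\le\mu_k\le2\mu_t$ for $s\le k\le t$. The initial term is $O(t^2e^{-ct^{1-\gamma}})$.

For $k=t-m$ we have $1+\|D_k\|\le Cm$. Splitting according to whether $|v_k|\le C_0$, we obtain from (7) and (12)

$$\big\|(1+\|D_k\|)\,|y_k|\big\|_2\le C\big(m^{1-\beta/2}+m\,t^{\alpha/2}\big).$$

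Multiplying by $\mu_t^2(1-\lambda\mu_t)^{m-1}$ and summing over $m$ gives $\|v_t\|_2\le C(\mu_t^{\beta/2}+t^{\alpha/2})$. This proves the claim, because $\alpha+\gamma\beta=(1-\gamma)(1-\beta/2)>0$.

**Step 4.** — We use a construction of the "dead leaves" type, familiar from stochastic geometry.

LEMMA 3. — *Let $Z^{(l)}$, $l\ge1$, be stationary sequences with a common marginal law. Let $p_l\ge0$ and $\sum p_l\le1/3$. There is a stationary sequence $Z$ with the same marginal law such that:*

*(i) $\chi(n)\le2\sum_{2^l>n}p_l$;*

*(ii) $|\mathrm{Cov}(f(Z_0),f(Z_n))|\le\sum_lp_l\,|\mathrm{Cov}(f(Z^{(l)}_0),f(Z^{(l)}_n))|$ for bounded $f$ and $n\ge1$;*

*(iii) $EF(Z_1,\dots,Z_t)\ge\frac14\sum_{2^l\ge2t}p_l\,EF(Z^{(l)}_1,\dots,Z^{(l)}_t)$ for $F\ge0$.*

*Proof.* Declare each integer interval of length $2^l$ active with probability $p_l2^{-l}$, and attach to it a copy of $Z^{(l)}$. Attach to each site a background variable with the common law. All these choices are independent.

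A site lies in finitely many active intervals a. s. Read $Z_k$ from the longest active interval containing $k$, taking the leftmost in case of a tie. If there is none, read it from the background.

Conditionally on the active intervals, every $Z_k$ has the prescribed law, and values read from different sources are independent. The probability that $Z_0$ is read from an interval of length $2^l$ is at most $p_l$. This proves (ii).

The past $(Z_k)_{k\le0}$ and the future $(Z_k)_{k\ge n}$ share only the variables of intervals containing both $0$ and $n$. Resample these variables when building the future. The new future is independent of the past. It equals the old one unless such an interval is active in one of the two samples. This proves (i).

If $2^l\ge2t$, at least $2^{l-1}$ intervals of length $2^l$ contain $[1,t]$. For one of them, consider the event that it is active and that no other interval of equal or greater length meeting $[1,t]$ is active. This event has probability at least
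$$p_l2^{-l}\Big(1-\tfrac32\sum_mp_m\Big)\ge p_l2^{-l-1}.$$
These events are disjoint, and on each of them $Z_1,\dots,Z_t$ are read from the chosen interval. This proves (iii). ∎

*Remark.* Suppose that stationary sequences with a given marginal law make $\liminf_tE|v_t|^2$ arbitrarily large. Choose $t_m\uparrow\infty$ and an $m$-th sequence with $E|v_{t_m}|^2\ge4^m$. Place it at a level $l_m$ with weight $2^{-m}/3$, where $l_m$ increases and $2^{l_m}\ge2t_m$. Lemma 3 gives an absolutely regular sequence with $\limsup E|v_t|^2=\infty$.

Some of our episodes will be drawn from a small part of the law $\Pi$. For a law $\nu$ on observations, put $R_\nu=\int xx^Td\nu$. Let $P_\nu$ be the orthogonal projector on the range of $R_\nu$, and $\lambda_\nu$ the least non-zero eigenvalue of $R_\nu$. Let $g_\nu$ be the solution of $R_\nu g=\int ax\,d\nu$ in that range.

LEMMA 4. — *Let $\nu$ be a random law with $E\nu\le K\Pi$, where $K\ge1$. There is a stationary sequence with marginal $\Pi$ for which*
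$$E|v_t|^2\ge\frac1{2K}E|\bar h_t-h_*|^2,$$
*where $\bar h_t$ is a function of $\nu$ satisfying, for $t\ge k_0$,*
$$|P_\nu\bar h_t-g_\nu|\le(C+|g_\nu|)\exp\Big(-\lambda_\nu\sum_{k=k_0}^{t-1}\mu_k\Big). \tag{13}$$

*Proof.* With probability $1/(2K)$, draw $\nu$ and then independent observations with law $\nu$. Otherwise draw independent observations from the normalization of $\Pi-E\nu/(2K)$. The marginal law is $\Pi$.

In the first case, let $\bar h_t=E(h_t\mid\nu)$. Then $\bar h_{k+1}-g_\nu=(I-\mu_kR_\nu)(\bar h_k-g_\nu)$ and $|\bar h_{k_0}|\le C$. This gives (13), and Jensen's inequality gives the other assertion. ∎

**Step 5.** — *Proof of Theorem 1(b) and of the corollary.* The next lemma is proved in Appendix II.

LEMMA 5. — *Under (A.3), there are $c,K>0$ such that, for every small $\eta>0$, some random law $\nu$ satisfies*
$$E\nu\le K\Pi,\qquad \lambda_\nu\ge c\eta^2,\qquad |g_\nu|\ge c/\eta\quad\text{a. s.}$$

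For large $l$, let $Z^{(l)}$ be given by Lemmas 4 and 5 with $\eta=\Gamma/\sqrt l$. For the remaining $l$, use independent observations.

Suppose that $t$ is large and $2t\le2^l\le t^2$. Then $\sum_{k=k_0}^{t-1}\mu_k\ge cl$. If the constant $\Gamma$ is fixed large enough, the exponential in (13) is at most $1/2$, and
$$|\bar h_t|\ge|g_\nu|/2-C\ge c\sqrt l-C.$$
Hence $E|v_t|^2\ge c\log t$ under $Z^{(l)}$.

Apply Lemma 3 with
$$p_l=c_0(\varepsilon_{2^l}-\varepsilon_{2^{l+1}}),\qquad c_0=\min\big(1/2,\ 1/(3\varepsilon_1)\big).$$
Part (i) gives $\chi(n)\le\varepsilon_n$. The weights of the levels with $2t\le2^l\le t^2$ add up to at least $c_0(\varepsilon_{4t}-\varepsilon_{t^2})$. Part (iii) therefore gives (4).

For the corollary, suppose that $\varepsilon_n\log n$ does not tend to zero. Replacing $\varepsilon_n$ by $\min(\varepsilon_n,1/\log(n+1))$, we may assume that $S=\limsup\varepsilon_n\log n$ lies in $(0,1]$. By monotonicity $\limsup\varepsilon_{4t}\log t=S$, whereas $\limsup\varepsilon_{t^2}\log t\le S/2$. So (4) rules out q. m. convergence.

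Finally, if $a_j=h_*^TX_j$ a. s., then (8) bounds $v_t$ by a constant. For ergodic sequences, a. s. convergence then implies q. m. convergence.

**Step 6.** — *Proof of Theorem 2(b).* Here $h_*=0$. Given $n$, divide the integers into consecutive cells of length $n$, with a uniform random offset. On each cell let $\omega_k$ be constant and uniform on $[2\pi/n,4\pi/n]$, independently from cell to cell. Take an independent uniform angle $\theta_0$ and independent fair signs $a_k$, and put

$$\theta_{k+1}=\theta_k+\omega_k,\qquad X_k=a_ku(\theta_k).$$

This sequence is stationary with marginal $\Pi$. A full cell adds a uniform angle modulo $2\pi$, so $Z_0$ and $Z_k$ are independent for $k\ge2n$. The algorithm reads

$$h_{k+1}=h_k+\mu_k\big(1-u(\theta_k)^Th_k\big)u(\theta_k).$$

We claim that there is a constant $L$ such that, for large $t$ and $n\ge Lt^{(1+\gamma)/2}$,

$$|h_t|\ge3t/n-C\quad\text{on every sample path}. \tag{14}$$

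By (9), $|h_k|\le Ct^{(1-\gamma)/2}$ for $k\le t$. We can thus choose $L$ so that $(4\pi/n)|h_k|\le\mu_t/8$ for all $k\le t$. Put

$$\xi_k=u(\theta_k)^Th_k,\qquad \zeta_k=w(\theta_k)^Th_k,\qquad \xi_k^+=\xi_k+\mu_k(1-\xi_k).$$

For $k_0\le k<t$ we have $|\xi_{k+1}-\xi_k^+|\le\omega_k|h_{k+1}|\le\mu_k/8$. Hence

$$|1-\xi_{k+1}|\le(1-\mu_k)|1-\xi_k|+\mu_k/8.$$

There is therefore an index $k_1$, independent of $t$ and $n$, such that $\xi_k^+\ge3/4$ for $k_1\le k<t$. For these $k$, since $\omega_k\le1$ and $|\zeta_k|\omega_k\le1/8$,

$$\zeta_{k+1}=\zeta_k\cos\omega_k+\xi_k^+\sin\omega_k\ge\zeta_k-\frac{\omega_k}{16}+\frac{9\omega_k}{16}\ge\zeta_k+\frac\pi n.$$

Summing proves (14).

Let $Z^{(l)}$ be this sequence with $n=n_l=\lceil L2^{l(1+\gamma)/2}\rceil$. Apply Lemma 3 with $p_l=c_0n_l^{-\beta}$ and $c_0$ small. By (ii), the covariances at lag $k$ are at most $C\sum_{2n_l>k}p_l\le Ck^{-\beta}$. Given $t$, choose $l$ with $2t\le2^l<4t$. Then (iii) and (14) give, for large $t$,
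$$E|v_t|^2\ge c\,n_l^{-\beta}(t/n_l)^2\ge ct^\alpha.$$

**Step 7.** — *Proof of Theorem 3.* Suppose first that $\sup_tE|v_t|^2<\infty$ for every absolutely regular sequence with marginal $\Pi$.

Let $\theta$ be uniform and $0<\eta<1$. Given $\theta$, draw two independent observations from $\Pi$, conditioned on having angles $\theta$ and $\theta+\eta$ respectively. Let $\nu$ give each of them mass $1/2$. The lower bound on the angular density gives $E\nu\le K\Pi$, with $K$ independent of $\eta$.

The matrix $R_\nu$ is invertible, so $\bar h_t\to g_\nu$ in Lemma 4. Fatou's lemma and the remark after Lemma 3 now force $E|g_\nu|^2\le C$, uniformly in $\eta$.

Let $Y,Y'$ be the values of $a/|X|$ for the two observations. The vector $g_\nu$ fits both exactly, so $|Y'-Y|\le\eta|g_\nu|$. Put $\phi(\theta)=E(Y\mid\theta)$. Then

$$2E\,\mathrm{Var}(Y\mid\theta)+E\big(\phi(\theta+\eta)-\phi(\theta)\big)^2=E(Y'-Y)^2\le C\eta^2 .$$

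Thus $Y=\phi(\theta)$ a. s. The difference quotients of $\phi$ are bounded in $L^2$, so $\phi$ has an absolutely continuous version with $\phi'\in L^2$. The same argument with angles $\theta$ and $\theta+\pi+\eta$ gives $E(Y+Y')^2\le C\eta^2$. Letting $\eta\to0$, we get $\phi(\theta+\pi)=-\phi(\theta)$.

Conversely, assume (5) with $\phi'\in L^2$, and put

$$G(\theta)=1+\sup|\phi|+\sup_{\theta'\ne\theta}\frac{|\phi(\theta')-\phi(\theta)|}{|\theta'-\theta|}.$$

The last term is at most the Hardy–Littlewood maximal function of $\phi'$, so $EG(\theta_1)^2<\infty$. We prove the following deterministic statement in Appendix III.

LEMMA 6. — *Let $r\ge1$. Suppose that, for every $n$, at most $n/4$ of the indices $j\le n$ have $G(\theta_j)>r$. Then $\sup_t|h_t|\le Cr$, with $C$ independent of $r$.*

By the maximal ergodic inequality,
$$P\big(\sup_t|h_t|>Cr\big)\le4P\big(G(\theta_1)>r\big),\qquad r\ge1.$$
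Hence $E\sup_t|h_t|^2<\infty$. For ergodic sequences, Step 2 and dominated convergence give $E|v_t|^2\to0$.

End of the proof.

## V. CONCLUSION

For bounded observations and the steps of [1], q. m. convergence does extend to decaying covariance. For the laws (A.3), it stops exactly at the rate $1/\log n$, although a. s. convergence holds for all ergodic sequences. With slower steps and $0<\beta<1$, the worst-case error has order $t^{1-\gamma-\beta(1+\gamma)/2}$.

We have not treated unbounded observations, nor determined the exact order for $\beta\ge1$. The lower bound for $\gamma<1$ is proved for one planar law. The sequences attaining the sharp orders are not sliding windows of a scalar signal. For sliding windows we have shown only that q. m. convergence can fail (Section III).

## APPENDIX I

*(Proof of Lemma 2)*

Put $\mu=\mu_t$. Let $n$ satisfy $\ell=n\mu\ge1$ and $2n\le t$. Consider a window $J=[k,k+n)$ contained in $[t/2,t)$, and put
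$$\mathcal E=\sum_{j\in J}\mu_j(X_j^Tv_j)^2.$$
On this window $\mu\le\mu_j\le2\mu$. By (8), for a constant $K$,

$$|v_{k+n}|^2\le|v_k|^2+K\ell-\mathcal E. \tag{I.1}$$

By (6) and the Schwarz inequality, $|v_j-v_k|\le C(\ell+\sqrt{\ell\mathcal E})$ for $j\in J$.

Call $J$ *good* if $n^{-1}\sum_{j\in J}X_jX_j^T\ge(\lambda/2)I$. By (7) and Chebyshev's inequality, a window is bad with probability at most $Cn^{-\beta}$. On a good window,

$$\frac\lambda2|v_k|^2\le\frac1n\sum_{j\in J}(X_j^Tv_k)^2\le\frac{2\mathcal E}\ell+C(\ell^2+\ell\mathcal E).$$

Since $\ell\ge1$, this gives

$$|v_k|^2\le C_2(\ell^2+\ell\mathcal E). \tag{I.2}$$

By (9), there is $C_1$ with $|v_k|^2\le C_1t\mu$ for all $k\le t$. Set $H=2K+8C_1$ and $Q=C_2(1+H)$. Let $m=\lfloor t/(2n)\rfloor$, so that $m\ell\ge t\mu/4$. Put $V_i=|v_{t-in}|^2$ and $J_i=[t-in,\,t-(i-1)n)$. By (I.1) and (I.2), for $1\le i\le m$,

$$V_{i-1}\le V_i+K\ell-H\ell\,\mathbf 1\{J_i\text{ good},\ V_i\ge Q\ell^2\}. \tag{I.3}$$

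Suppose that, for every $i\le m$, at least half of $J_1,\dots,J_i$ are good. There are two cases.

- If $V_i<Q\ell^2$ for some $i\ge1$, take the least such $i$. Summing (I.3) gives
$$V_0\le V_i+K\ell+(i-1)(K-H/2)\ell\le(Q+K)\ell^2.$$
- Otherwise, $V_0\le V_m+m\ell(K-H/2)\le C_1t\mu-4C_1m\ell\le0$.

By the maximal ergodic inequality, the supposition fails with probability at most $2P(J_1\text{ bad})$. Therefore

$$P\big(|v_t|>\sqrt{Q+K}\;n\mu\big)\le Cn^{-\beta}.$$

Take $C_0=2\sqrt{Q+K}$ and $n=\lfloor r/(\mu\sqrt{Q+K})\rfloor$. Then $n\mu\ge1$ for large $t$. Only values $r\le\sqrt{C_1t\mu}$ need be considered, and for these $2n\le t$ when $t$ is large. The lemma follows. ∎

## APPENDIX II

*(Proof of Lemma 5)*

Let $f$ be the density of $X$ and $D=\{f>0\}$. We may take $D$ bounded, with $0\notin D$. Using conditional quantiles, represent $\Pi$ as the law of $(q(X,\tau),X)$. Here $\tau$ is uniform on $(0,1)$ and independent of $X$, and $q$ is a bounded Borel function that vanishes for $x\notin D$. All measures in this appendix are Lebesgue measures.

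*The case $N\ge3$.* We first show that, for some $s\ne0$, the conditions

$$x,\ y,\ x+sy\in D,\qquad \Delta:=q(x+sy,\tau'')-q(x,\tau)-s\,q(y,\tau')\ne0 \tag{II.1}$$

hold on a set of $(x,y,\tau,\tau',\tau'')$ of positive measure.

Suppose not. By Fubini's theorem, almost every $(y,\tau')\in D\times(0,1)$ is then *regular*, meaning that $\Delta=0$ for almost all $(s,x,\tau,\tau'')$ with $x,x+sy\in D$.

Take regular points $(y_i,\tau_i')$, $1\le i\le m$, with $\sum c_iy_i=0$ and all $c_i\ne0$. Necessarily $m\ge2$. Form the closed polygon
$$x_i=x+s(c_1y_1+\dots+c_iy_i),\qquad x_0=x_m=x.$$
Translations are continuous in $L^1$. So, for all small $s$, every vertex lies in $D$ for a set of $x$ of positive measure. For almost every such $(s,x)$ and almost every $\tau_0,\dots,\tau_{m-1}$, with $\tau_m=\tau_0$, regularity gives

$$q(x_i,\tau_i)-q(x_{i-1},\tau_{i-1})=s\,c_i\,q(y_i,\tau_i'),\qquad1\le i\le m.$$

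Summing, $\sum c_iq(y_i,\tau_i')=0$. Thus $q$ respects every linear relation among regular points, and it agrees on them with a linear form in $y$. This means that $a=h_*^TX$ a. s., contrary to (A.3).

Fix $s$ as in (II.1). Almost every pair $x,y$ is linearly independent, and $N\ge3$. We can therefore find $c>0$, a coordinate vector $o$ and a set $\Omega$ of positive measure on which:

- $f(x)$, $f(y)$, $f(x+sy)$ and $|\Delta|$ are all at least $2c$;
- the least singular value of the $N\times3$ matrix $(x,y,o)$ is at least $c$.

Put $x''=x+sy+\eta o$, and let $\Delta_\eta$ be $\Delta$ with $x''$ in place of $x+sy$. By continuity of translations again, for small $\eta$ we have $f(x'')\ge c$ and $|\Delta_\eta|\ge c$ on a subset $\Omega_\eta$ of at least half the measure of $\Omega$.

Draw a point uniformly from $\Omega_\eta$. Let $\nu$ give mass $1/3$ to each of

$$(q(x,\tau),x),\qquad(q(y,\tau'),y),\qquad(q(x'',\tau''),x'').$$

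Each of $(x,\tau)$, $(y,\tau')$, $(x'',\tau'')$ has a density at most $2|D|/|\Omega|$, carried by the set where $f\ge c$. Hence $E\nu\le K\Pi$, with $K$ independent of $\eta$.

The matrix $(x,y,x'')$ is the product of $(x,y,o)$ and a $3\times3$ triangular matrix whose inverse has norm $O(1/\eta)$. Hence $\lambda_\nu\ge c'\eta^2$. The three vectors are independent, so $g_\nu$ fits the three observations exactly. Therefore $\eta\,o^Tg_\nu=\Delta_\eta$, and $|g_\nu|\ge c/\eta$.

*The case $N=2$.* By (A.3), $q(x,\tau'')\ne q(x,\tau)$ on a set of positive measure. Repeat the construction without $y$, using the matrix $(x,o)$ and the two observations at $x$ and $x''=x+\eta o$. ∎

## APPENDIX III

*(Proof of Lemma 6)*

The lemma is related to the theorem of Bárány, Goodman and Pollack [16] on successive projections onto lines of the plane. Here we must allow a fraction of the lines to have arbitrarily remote intersections. Put

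$$m_j=\mu_j|X_j|^2,\qquad \rho_j(h)=u(\theta_j)^Th-\phi(\theta_j),\qquad \rho_j=\rho_j(h_j).$$

Then $h_{j+1}=h_j-m_j\rho_ju(\theta_j)$ and $\rho_j(h_{j+1})=(1-m_j)\rho_j$. Call an index $j$ *good* if $G(\theta_j)\le r$.

*A Lyapunov function.* By (5), $\phi$ has mean zero, so it has a periodic primitive $\psi$. Define

$$V(h)=\max_\vartheta\big[w(\vartheta)^Th-\psi(\vartheta)\big].$$

Then $|V(h)-|h||\le C$. At a maximizer $\vartheta$ we have $u(\vartheta)^Th=\phi(\vartheta)$. Hence

$$h=\phi(\vartheta)u(\vartheta)+s\,w(\vartheta),\qquad |h|-C\le s\le|h|.$$

Put $\sigma_j=u(\theta_j)^Tw(\vartheta)=\sin(\vartheta-\theta_j)$. For every index $j$ and every good index $g$, we claim that

$$|\rho_j(h)-s\sigma_j|\le4r(|\sigma_j|+|\sigma_g|). \tag{III.1}$$

Both sides are unchanged when $\theta_j$ or $\theta_g$ is shifted by $\pi$, and $G$ has period $\pi$. So we may take both angles within $\pi/2$ of $\vartheta$. The left side equals $|\phi(\vartheta)\cos(\vartheta-\theta_j)-\phi(\theta_j)|$. Comparing $\phi(\vartheta)$ and $\phi(\theta_j)$ with $\phi(\theta_g)$ bounds it by

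$$r|\sigma_j|+r\big(|\vartheta-\theta_j|+2|\vartheta-\theta_g|\big).$$

This gives (III.1), since $|x|\le(\pi/2)|\sin x|$ for $|x|\le\pi/2$.

Suppose that $s\ge24r$. Adding (III.1) for the indices $j$ and $g$ yields $s(|\sigma_j|+|\sigma_g|)\le2(|\rho_j(h)|+|\rho_g(h)|)$. Consequently

$$|\rho_j(h)-s\sigma_j|\le\frac{8r}s\big(|\rho_j(h)|+|\rho_g(h)|\big). \tag{III.2}$$

*One block.* Let $J=(2^i,2^{i+1}]$ with $2^i\ge k_0$. On $J$ we have $m_j\le1/2$ and $c2^{-i}\le m_j\le C2^{-i}$. At least half of its indices are good. Put

$$H=|h_{2^i+1}|,\qquad \mathcal E=\sum_{j\in J}m_j\rho_j^2.$$

Since $(1-m_j)|h_j|-Cm_j\le|h_{j+1}|\le|h_j|+Cm_j$, we have

$$cH-C\le|h_{j+1}|\le H+C,\qquad j\in J. \tag{III.3}$$

Choose the good index $g\in J$ with the least $|\rho_g|$. Then $\rho_g^2\le C\mathcal E$. The total displacement over the block is at most $\sum_Jm_j|\rho_j|\le C\sqrt{\mathcal E}$. Hence $|\rho_g(h_{j+1})|\le C\sqrt{\mathcal E}$ for every $j\in J$.

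Suppose that $H\ge Tr$, where $T$ is a large constant. Take $\vartheta$, $s$ and $\sigma_j$ at the point $h=h_{j+1}$. By (III.3), $24r\le cH\le s\le2H$. The definition of $V$ and (III.2) give

$$V(h_{j+1})-V(h_j)\le-m_j\rho_j\sigma_j\le-\frac{m_j\rho_j^2}{4H}+\frac{C}{TH}\,m_j|\rho_j|\big(|\rho_j|+\sqrt{\mathcal E}\big).$$

The sum over $J$ is at most $(-1/4+C/T)\,\mathcal E/H$, with $C$ independent of $T$. It is non-positive once $T$ is fixed large enough.

Thus $V$ does not increase across a block that starts with $|h|\ge Tr$. By (III.3), any other block ends with $V\le Tr+C$. Induction over the blocks, together with (III.3) inside each block, gives $\sup_t|h_t|\le Cr$. ∎

## REFERENCES

[1] E. Eweda, O. Macchi, « Quadratic mean and almost-sure convergence of unbounded stochastic approximation algorithms with correlated observations », *Ann. Inst. H. Poincaré B*, t. **19**, 1983, p. 235-255.

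[2] E. Eweda, O. Macchi, « Convergence of an adaptive linear estimation algorithm », *IEEE Trans. Automatic Control*, t. **29**, 1984, p. 119-127.

[3] D. C. Farden, « Stochastic approximation with correlated data », *IEEE Trans. Information Theory*, t. **27**, 1981, p. 105-113.

[4] L. Györfi, « Stochastic approximation from ergodic sample for linear regression », *Z. Wahrsch. Verw. Gebiete*, t. **54**, 1980, p. 47-55.

[5] H. Walk, L. Zsidó, « Convergence of the Robbins-Monro method for linear problems in a Banach space », *J. Math. Anal. Appl.*, t. **139**, 1989, p. 152-177.

[6] M. A. Kouritzin, « Inductive methods and rates of r-mean convergence in adaptive filtering », *Stochastics Stochastics Rep.*, t. **51**, 1994, p. 241-266.

[7] M. A. Kouritzin, S. Sadeghi, « Convergence rates and decoupling in linear stochastic approximation algorithms », arXiv:1501.02414, 2015.

[8] S. Chandak, A. K. Yadav, A. Özgür, N. Bambos, « Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis », arXiv:2603.19648, 2026.

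[9] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, H.-T. Wai, « On the stability of random matrix product with Markovian noise: application to linear stochastic approximation and TD learning », *Proc. COLT*, 2021; arXiv:2102.00185.

[10] X. Li, W. B. Wu, « Gaussian limits for SGD without stationary moments », arXiv:2610.05599, 2026.

[11] W. A. Sethares, D. A. Lawrence, C. R. Johnson, R. R. Bitmead, « Parameter drift in LMS adaptive filters », *IEEE Trans. Acoust. Speech Signal Process.*, t. **34**, 1986, p. 868-879.

[12] R. Aharoni, P. Duchet, B. Wajnryb, « Successive projections on hyperplanes », *J. Math. Anal. Appl.*, t. **103**, 1984, p. 134-138.

[13] R. Meshulam, « On products of projections », *Discrete Math.*, t. **154**, 1996, p. 307-310.

[14] Y. Chitour, P. Mason, D. Prandi, « Worst exponential decay rate for degenerate gradient flows subject to persistent excitation », *SIAM J. Control Optim.*, t. **59**, 2021.

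[15] B. Hassibi, A. H. Sayed, T. Kailath, « $H^\infty$ optimality of the LMS algorithm », *IEEE Trans. Signal Processing*, t. **44**, 1996, p. 267-280.

[16] I. Bárány, J. E. Goodman, R. Pollack, « Do projections go to infinity? », *Applied Geometry and Discrete Mathematics*, DIMACS Series, t. **4**, Amer. Math. Soc., 1991, p. 51-61.
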